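# Pure equilibria without backward induction in multi-agent influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-agent influence diagram (MAID) with an acyclic relevance graph has a pure equilibrium whatever its utilities are, and backward induction finds one. We ask whether anything else can give such a guarantee. We fix the graph and the probabilities and let the utilities vary. We assume perfect recall, and that each utility variable may depend on all of its owner's decisions and observations. We give a sound and complete criterion for the existence, for all utilities, of a pure profile that is optimal at every information set, with beliefs generated by a fixed tremble. The same criterion characterizes generic uniqueness of that profile. When every information set is always reached, a rank condition characterizes generic uniqueness of the Nash equilibrium. For simultaneous moves, where each payoff depends on the agent's action and on a variable she cannot affect, the correlated equilibrium is generically unique exactly when backward induction works in an adaptively chosen order. The three classes are distinct. In particular, there is a MAID with six binary decisions that does not admit backward induction, yet has exactly one Nash equilibrium, a pure one, for almost all utilities.

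## 1. Introduction

A modeler often knows how actions affect the world without knowing what the agents want. It is then useful to know which conclusions hold for all utilities. Koller and Milch (2003) provide one. If the relevance graph of a MAID is acyclic, the decisions can be optimized one at a time, and the result is a pure Nash equilibrium.

The relevance graph ignores the conditional probability distributions (CPDs), which can switch a dependence off in some circumstances. One might expect that taking the CPDs into account would only make the order of backward induction adaptive. A guarantee that holds for all utilities seems to require that somebody can choose first. The following example shows that it does not.

**Example 1.1 (Ring Road).** There are $n\ge 3$ plots on a circular road. Simultaneously, each owner directs her traffic either to the next plot or to the one after it. A plot is *busy* if both of the two preceding owners direct their traffic to it. Each owner's utility is an arbitrary function of her own choice and of whether her plot is busy.

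The relevance graph is strongly connected, and for suitable utilities nobody has a dominated action. Nevertheless, if $n$ is odd, there is a pure Nash equilibrium for all utilities, and exactly one for almost all utilities. If $n$ is even, both statements fail.

In this paper, we determine when the graph and CPDs of a MAID, which we call its *frame*, give guarantees of this kind. We obtain three characterizations, for successively narrower classes of frames.

1. Suppose that agents have perfect recall and that utilities may depend on the owner's history. A pure equilibrium, with beliefs generated by a fixed tremble, exists for all utilities if and only if there is at most one for almost all utilities. Both hold if and only if any two pure profiles differ at some information set where they offer the agent the same prospects.
2. Suppose also that every information set is reached under every profile. The Nash equilibrium is generically unique if and only if every mixed support has a rank deficiency.
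3. Suppose also that moves are simultaneous, and each payoff depends on the agent's action and a variable she cannot affect. The correlated equilibrium is generically unique if and only if adaptive backward induction applies.

The first condition has appeared in a different subject. It is the condition under which a classical process with no causal order is free of time-travel paradoxes (Baumeler and Wolf, 2016b; Dourdent et al., 2025). There, each party may respond to its input by an arbitrary function. Agents in a MAID can only maximize expected utility, and one utility function governs all of an agent's decisions. Our completeness proof shows that such agents can still expose every violation of the condition.

Section 2 defines frames and equilibria. Section 3 proves the first characterization. Section 4 proves the other two and separates the three classes. Section 5 treats computation, and shows that the analogous existence question for Nash equilibria with unreached information sets is $\Pi_2^p$-hard. Section 6 covers related work, and Section 7 lists open problems.

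## 2. Frames

### 2.1. Representation

We use the notation of Koller and Milch (2003). A MAID is a directed acyclic graph of chance, decision and utility variables. Domains are finite, and we assume that each decision has at least two actions. Each chance variable has a CPD. Each utility variable is a childless, real-valued function of its parents. An agent chooses a decision rule for each of her decisions, and receives the sum of her utility variables. A strategy profile $\sigma$ induces a distribution $P_\sigma$. An agent has *perfect recall* if each of her decisions observes her earlier decisions and their parents.

Let $\mathcal U_D$ be the set of utility variables of the owner of $D$ that descend from $D$. A decision $D'$ is *s-reachable* from $D$ if a new parent of $D'$ would have an active path to $\mathcal U_D$ given $D$ and $Pa(D)$. The *relevance graph* then has the edge $D'\to D$. It has no loops, and its restriction to an agent with perfect recall is acyclic. We use two further facts, from Lemmas 5.1 and 5.2 of that paper.

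* **(K1)** A rule for $D$ is optimal for $\sigma$ if and only if, at each instantiation of $Pa(D)$ with positive probability, it uses only actions that maximize the conditional expectation of $\sum_{U\in\mathcal U_D}U$.
* **(K2)** If two fully mixed profiles differ only at decisions that are not s-reachable from $D$, they give the same distribution of $Pa(U)$ conditional on $D$ and $Pa(D)$, for each $U\in\mathcal U_D$.

**Definition 2.1.** A *frame* is a MAID whose utility functions are left unspecified. A *utility assignment* $u$ gives each utility variable a real value for each instantiation of its parents. A frame is *personal* if every agent has perfect recall and at least one utility variable, and each of her utility variables has all her decisions and their parents among its parents.

Utility assignments form a Euclidean space, and "almost every" and "generic" refer to Lebesgue measure on it. In a personal frame, the graph limits how an agent can care about the rest of the world. It does not limit how she can care about what she did and saw.

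**Definition 2.2.** A frame is *plain* if each agent $k$ has one decision $D_k$, with no parents, and one utility variable, whose parents are $D_k$ and a chance variable $X_k$ that does not descend from $D_k$.

Plain frames are personal. The Ring Road is plain, with $X_k$ indicating whether plot $k$ is busy.

### 2.2. Outlooks and equilibria

Fix a fully mixed profile $\sigma^0$. A *context*, or information set, is a pair $k=(D,\mathbf{pa})$, where $\mathbf{pa}$ instantiates $Pa(D)$ and $P_{\sigma^0}(\mathbf{pa})>0$. Its action set is $A_k=dom(D)$. Other instantiations never occur, so we identify pure profiles with elements of $A=\prod_k A_k$.

Write $\sigma^\varepsilon=(1-\varepsilon)\sigma+\varepsilon\sigma^0$ for $\varepsilon>0$. For $d\in A_k$ and $U\in\mathcal U_D$, let

$$q^U_\sigma(k,d)=\lim_{\varepsilon\downarrow0}P_{\sigma^\varepsilon}\big(Pa(U)\mid \mathbf{pa},\,D=d\big).$$

The limit exists, since each probability is a bounded rational function of $\varepsilon$.

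**Definition 2.3.** The *consequence* of $d$ at $k$ is $q_\sigma(k,d)=(q_\sigma^U(k,d))_{U\in\mathcal U_D}$. The *outlook* at $k$ is $\omega_k(\sigma)=(q_\sigma(k,d))_{d\in A_k}$. Given $u$, let $Q_\sigma(k,d)$ be the sum over $U\in\mathcal U_D$ of the expectation of $U$ under $q^U_\sigma(k,d)$. A *$\sigma^0$-equilibrium* is a pure profile $\sigma$ such that $\sigma_k$ maximizes $Q_\sigma(k,\cdot)$ for every context $k$.

The beliefs here are those of Kreps and Wilson (1982), with the direction of the trembles fixed. Outlooks do not involve $u$. By (K2), $\omega_k(\sigma)$ does not depend on $\sigma_k$. In a plain frame, we may identify $\omega_k(\sigma)$ with the distribution of $X_k$.

Call a frame *fully reached* if every context has positive probability under every pure profile, and hence under every profile. Plain frames are fully reached. So are frames in which decisions observe only chance variables with positive CPDs.

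**Lemma 2.1.** *With perfect recall, every $\sigma^0$-equilibrium is a Nash equilibrium. In a fully reached frame, every pure Nash equilibrium is a $\sigma^0$-equilibrium.*

**Proof.** We follow the proof of Theorem 6.1 of Koller and Milch. Let $\sigma$ be a $\sigma^0$-equilibrium, and let $\tau$ be a deviation by one agent. Order her decisions topologically in her part of the relevance graph, and let $D$ be the first at which $\tau$ and $\sigma$ differ. No decision at which they differ is s-reachable from $D$, so by (K2) they give the same outlooks at all contexts of $D$. By (K1), restoring the rule of $\sigma$ at $D$ does not lower her expected utility. Repeating this step leads back to $\sigma$.

The second statement is immediate from (K1). □

## 3. Pure equilibria

### 3.1. Anchors

Acyclicity says that every nonempty set of decisions has a member that is unaffected by all changes of rules within the set. We weaken this by letting the unaffected member depend on the change.

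**Definition 3.1.** An *anchor* for two pure profiles $\sigma,\tau$ is a context $k$ with $\sigma_k\ne\tau_k$ and $\omega_k(\sigma)=\omega_k(\tau)$. A frame is *anchored* if any two distinct pure profiles have an anchor.

A frame with an acyclic relevance graph is anchored: apply (K2) to the first decision, in a topological order, at which the profiles differ.

A *response* at $k$ is any function $f_k$ from outlooks to $A_k$. For a tuple $f$ of responses, let $N(f)$ be the number of *fixed profiles*, those with $\sigma_k=f_k(\omega_k(\sigma))$ for all $k$. The next lemma is known in the theory of process functions (see Section 6). We include its proof because we reuse the argument.

**Lemma 3.1.** *A frame is anchored if and only if $N(f)=1$ for all $f$.*

**Proof.** Two distinct profiles are both fixed by some $f$ exactly when they have no anchor. So the frame is anchored if and only if $N(f)\le1$ for all $f$. Under a uniformly random $f$, each profile is fixed with probability $1/|A|$, so the mean of $N$ is 1. Thus $N\le 1$ forces $N=1$ everywhere. □

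**Theorem 3.1 (Soundness).** *In an anchored frame, every utility assignment has a $\sigma^0$-equilibrium. If the frame is also personal, almost every utility assignment has exactly one.*

**Proof.** Let $f_k$ choose an optimal action for each outlook, and apply Lemma 3.1.

If $\sigma\neq\tau$ are both equilibria and $k$ is an anchor for them, then $Q_\sigma(k,\sigma_k)=Q_\sigma(k,\tau_k)$. In a personal frame, the consequences of different actions at $k$ have disjoint supports. Hence this is a nontrivial linear equation in $u$, and there are finitely many such equations. □

### 3.2. Completeness

Lemma 3.1 does not give the converse, because a tuple of responses need not arise from utilities. There are two obstacles. First, the comparison between two actions cannot depend on the consequence of a third. Second, an agent's contexts share a utility function. We begin with the first.

Call $k$ a *weak anchor* for $\sigma,\tau$ if $\sigma_k\ne\tau_k$ and $q_\sigma(k,d)=q_\tau(k,d)$ for both $d\in\{\sigma_k,\tau_k\}$.

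**Lemma 3.2.** *If any two distinct pure profiles have a weak anchor, the frame is anchored.*

**Proof.** Let $C_{k,d}$ be the finite set of consequences of $d$ at $k$ under pure profiles. We regard responses at $k$ as defined on all of $\prod_d C_{k,d}$. A linear order on the pairs $(d,c)$ with $c\in C_{k,d}$ defines a *ranking response*: at $(c_d)_d$, it chooses the action $d$ whose pair $(d,c_d)$ is highest.

If every $f_k$ is a ranking response, two profiles with a weak anchor cannot both be fixed, so $N(f)\le1$. Under independent uniformly random orders, each profile is fixed with probability $1/|A|$. As before, it follows that $N(f)=1$ for all tuples of ranking responses.

Represent a response by the 0–1 matrix $M_k$ with $M_k(\omega,d)=1$ exactly when $f_k(\omega)=d$. Then

$$N=\sum_{\sigma\in A}\prod_k M_k(\omega_k(\sigma),\sigma_k)$$

is linear in each $M_k$. So $N=1$ whenever each $M_k$ is an affine combination of matrices of ranking responses.

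We claim that every response is such a combination. Fix a row $(c_d)_d$, and place the $|A_k|$ pairs $(d,c_d)$ at the bottom of the order. Every other row contains a higher pair. Permuting the bottom pairs therefore changes the response only in the fixed row, where it can select any action. Hence differences of ranking matrices span all matrices with zero row sums, which proves the claim. Lemma 3.1 now applies. □

For the rest of this section, suppose that the frame is personal and not anchored. By Lemma 3.2, some distinct $\sigma,\tau$ have no weak anchor. Choose them so that $K=\{k:\sigma_k\ne\tau_k\}$ is as small as possible. Put $B_k=\{\sigma_k,\tau_k\}$, and identify $B=\prod_kB_k$ with $\{0,1\}^K$, so that $\sigma=\mathbf 0$ and $\tau=\mathbf 1$. For $k\in K$ and $x\in B$, write

$$\nu_k(x)=\big(q_x(k,\sigma_k),\,q_x(k,\tau_k)\big).$$

Thus $\nu_k(\mathbf 0)\ne\nu_k(\mathbf 1)$ for every $k\in K$. The parity argument below is the one behind the pseudo unique sink orientations of Bosshard and Gärtner (2017).

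**Lemma 3.3.** *Each $\nu_k$ takes exactly two values on $B$. Let $F_k(x)$ be 0 if $\nu_k(x)=\nu_k(\mathbf 0)$ and 1 otherwise. Then $x\oplus F(x)$ has an even number of ones for every $x\in B$.*

**Proof.** Take any 0–1 valued functions $g_k$ with $g_k(\nu_k(\mathbf 0))=0$ and $g_k(\nu_k(\mathbf 1))=1$. Define $s_k(x)=x_k\oplus g_k(\nu_k(x))$, and let $n(t)=|s^{-1}(t)|$.

Fix $j\in K$. By minimality, distinct $x,y\in B$ with $x_j=y_j$ have a weak anchor $k\in K\setminus\{j\}$, and then $s_k(x)\ne s_k(y)$. So $(s_k)_{k\ne j}$ maps each of the halves $x_j=0$ and $x_j=1$ bijectively onto $\{0,1\}^{K\setminus\{j\}}$. Writing $e_j$ for the $j$th unit vector, we get

$$n(t)+n(t\oplus e_j)=2\qquad\text{for all }t\text{ and }j.$$

Since $s(\mathbf 0)=s(\mathbf 1)=\mathbf 0$, we have $n(\mathbf 0)=2$. It follows that $n(t)=0$ whenever $t$ has an odd number of ones.

This holds for every choice of the $g_k$. If $\nu_k(x)$ were a third value, changing $g_k$ at that value would change the parity of $s(x)$. So there is no third value, and $s(x)=x\oplus F(x)$. □

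We can now remove the second obstacle. An instantiation of the parents of an agent's utility variable *records* her contexts and the actions she took at them. For $k\in K$ and a utility variable $U$ of its owner, let $T_k^U$ be the union of the supports of $q_x^U(k,d)$ over $x\in B$ and $d\in B_k$.

**Lemma 3.4.** *If distinct $i,j\in K$ belong to the owner of $U$, then $T_i^U\cap T_j^U=\emptyset$.*

**Proof.** A common element records both contexts, so they belong to different decisions. Say that $i$ is the earlier one. By perfect recall, $j$ specifies $i$ and the action $d$ taken there. Because the element lies in $T_i^U$, we have $d\in B_i$, and $q_x(i,d)$ gives $j$ positive probability for some $x\in B$.

Changing $x_j$ leaves this probability unchanged, but changes the action recorded at $j$. So $\nu_i(x)$ and $\nu_i(x\oplus e_j)$ are the two values of $\nu_i$. For any $y\in B$, the consequence $q_y(i,d)$ therefore gives $j$ positive probability. It records the action $y_j$ there, which identifies which of the two values $\nu_i(y)$ is. Hence $q_y(i,d)$ depends only on $y_j$.

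Conditioning $q_y(i,d)$ on $j$ yields $q_y(j,y_j)$, so this too depends only on $y_j$. But the consequence of a given action at $j$ does not depend on $y_j$. Thus $\nu_j$ is constant on $B$, a contradiction. □

**Theorem 3.2 (Completeness).** *If a personal frame is not anchored, some utility assignment has no $\sigma^0$-equilibrium, and all utility assignments in some nonempty open set have at least two.*

**Proof.** For each $k\in K$, choose $d\in B_k$, a utility variable $U$, and an instantiation $z$ of $Pa(U)$ whose probabilities $p_0,p_1$ under $q^U_\sigma(k,d)$ and $q^U_\tau(k,d)$ differ. Let $e$ be the other action in $B_k$, and choose a sign $\eta_k\in\{-1,1\}$. Give $z$ the utility $\eta_k$. Give the utility $\eta_k(p_0+p_1)/2$ to each element of $T_k^U$ that records $e$ at $k$. Set all remaining entries to zero.

By Lemma 3.4, the choices for different $k$ do not interfere. By Lemma 3.3, for every $x\in B$,

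$$Q_x(k,d)-Q_x(k,e)=\eta_k\Big(p_{F_k(x)}-\frac{p_0+p_1}{2}\Big).$$

For one sign, the strictly better action in $B_k$ is always $F_k(x)$. For the other sign, it is always $1-F_k(x)$.

Next we confine play to $B$. In one utility variable of each agent, subtract a large constant $L$ for each recorded context $k$ at which the recorded action lies outside $B_k$. At any context, the penalties for earlier actions are the same for all current actions. If the agent's later rules stay within $B$, later penalties have probability zero in the limit. An action outside $B_k$ is then strictly worse than every action in $B_k$. Working backward through each agent's decisions shows that every equilibrium lies in $B$. On $B$, the comparisons displayed above are unchanged.

Choose the signs so that every $k\in K$ prefers $F_k(x)$. Then $\sigma$ and $\tau$ are strictly optimal at every context, so both remain equilibria for all nearby utilities. Now reverse the sign at one context $j$. An equilibrium would satisfy $x\oplus F(x)=e_j$, which Lemma 3.3 excludes. □

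**Corollary 3.1.** *For a personal frame, the following are equivalent:*

*(a) every utility assignment has a $\sigma^0$-equilibrium;*

*(b) almost every utility assignment has at most one;*

*(c) the frame is anchored.*

*If the frame is also fully reached, we may read "pure Nash equilibrium" for "$\sigma^0$-equilibrium."*

## 4. Unique equilibria

An anchored frame may have mixed equilibria alongside its pure one. We now determine when these are absent, and then when correlation adds nothing either.

### 4.1. Nash equilibria

Consider a personal, fully reached frame. Each agent has at most one decision, since a second decision would observe the first and would have unreached contexts. The consequences $q_\sigma(k,d)$ are rational functions of the mixed profile $\sigma$, with positive denominators.

A *support* is a tuple $S$ of nonempty sets $S_k\subseteq A_k$. It is *mixed* if some $S_k$ has at least two elements. Let $\Delta_S$ be the set of profiles with support exactly $S$. For a set $J$ of pairs $(k,d)$ with $d\in S_k$, let $c(J)$ be the number of contexts occurring in $J$. Let $r_S(J)$ be the largest rank of the derivative of the map

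$$\Delta_S\ni\sigma\longmapsto\big(q_\sigma(k,d)\big)_{(k,d)\in J}.$$

**Definition 4.1.** The set $J$ is *deficient* for $S$ if $r_S(J)<|J|-c(J)$.

The right side counts the indifference conditions among the actions in $J$. The left side counts the degrees of freedom available to meet them.

**Theorem 4.1.** *For a personal, fully reached frame, the following are equivalent:*

*(a) almost every utility assignment has exactly one Nash equilibrium;*

*(b) almost every utility assignment has only pure Nash equilibria;*

*(c) every mixed support has a deficient set.*

**Proof.** We can add any *bonus* $b_{k,d}$ to $Q_\sigma(k,d)$, by adding it to the entries of one utility variable that record $d$ at $k$.

*(c) implies (b).* Let $J$ be deficient for $S$, and fix $u$. If $u+b$ has an equilibrium $\sigma\in\Delta_S$, there are numbers $v_k$ with

$$b_{k,d}=v_k-Q_\sigma(k,d)\qquad\text{for all }(k,d)\in J,$$

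where $Q$ is computed from $u$. As a function of $(\sigma,v)$, the right side has rank at most $r_S(J)+c(J)<|J|$. By Sard's theorem, its image has measure zero. The set of utility assignments with an equilibrium in $\Delta_S$ is semialgebraic, hence measurable, so it has measure zero by Fubini's theorem. There are finitely many supports.

*(b) implies (a).* By Nash's theorem, almost every $u$ has a pure equilibrium. The set of such $u$ is closed, so every $u$ has one. Corollary 3.1 shows that it is almost always unique.

*(a) implies (c).* By (a) and Corollary 3.1, every $u$ has a pure equilibrium. Suppose that a mixed support $S$ has no deficient set. We obtain a contradiction by finding a nonempty open set of utilities with an equilibrium in $\Delta_S$.

Since the maps are rational, all the ranks $r_S(J)$ are attained at a single point $\sigma^*\in\Delta_S$. Introduce a real variable $v_k$ for each context. The space of pairs $(\sigma,v)$ has dimension $\sum_k|S_k|$. For $d\in S_k$, let $W_{k,d}$ be the span of the differentials, at $(\sigma^*,0)$, of $v_k$ and of the coordinates of $q_\sigma(k,d)$. For every $J$,

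$$\dim\sum_{(k,d)\in J}W_{k,d}=r_S(J)+c(J)\ge|J|.$$

By the theorem of Rado (1942), this condition lets us choose linearly independent vectors, one from each $W_{k,d}$. After a small perturbation and a rescaling, the vector from $W_{k,d}$ has coefficient $-1$ on the differential of $v_k$. It is then the differential of $Q_\sigma(k,d)-v_k$, for suitable values of the utility entries that record $d$ at $k$. Different pairs $(k,d)$ use disjoint entries, so we can make all these choices at once.

Add bonuses so that $Q_{\sigma^*}(k,d)$ is zero for $d\in S_k$ and negative otherwise. The square system

$$Q_\sigma(k,d)=v_k\qquad(d\in S_k)$$

now has the nonsingular solution $(\sigma^*,0)$. By the implicit function theorem, it has a nearby solution for all nearby utilities. By (K1), that solution is a Nash equilibrium in $\Delta_S$. □

### 4.2. Cyclic relevance graphs

We next construct frames that satisfy Theorem 4.1 although their relevance graphs are strongly connected. Two distinct nodes of a directed graph are *siblings* if they have a common parent. Following Tselentis and Baumeler (2023), a loopless directed graph has *siblings on cycles* if every directed cycle contains two siblings. The first construction below is their selection process, read as a MAID.

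**Definition 4.2.** Let $R$ be a loopless directed graph. Its *selection frame* is a plain frame with one agent at each node $k$. Her actions are the children of $k$, possibly together with idle actions, and there are at least two. The binary variable $X_k$ equals 1 exactly when all agents at parents of $k$ choose $k$. The *doubled selection frame* is defined in the same way, but with two agents at each node. They share the variable $X_k$, and have separate decisions and utility variables.

The relevance graph of the selection frame is $R$.

**Theorem 4.2.** *If $R$ has siblings on cycles, then for almost every utility assignment its doubled selection frame has exactly one Nash equilibrium, and that equilibrium is pure.*

**Proof.** The payoff of each action at node $k$ is an affine function of $\pi_k=P(X_k=1)$. For almost every $u$, each agent has a unique best action except at finitely many values of $\pi_k$. Moreover, these exceptional values do not include 0 or 1, and the two agents at $k$ have none in common.

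Take such a $u$ and any Nash equilibrium. At each node, at least one of the two agents plays a pure action. So each node has at most one child $k$ with $\pi_k>0$. The set $T=\{k:\pi_k>0\}$ therefore contains no siblings, and hence induces an acyclic subgraph of $R$.

Agents outside $T$ face $\pi_k=0$ and play pure actions. Now go through $T$ in topological order. When we reach $k$, all agents at its parents are known to play pure actions. So $\pi_k=1$, and the agents at $k$ play pure actions too. Thus condition (b) of Theorem 4.1 holds. □

The *context graph* of a frame has an edge $j\to k$ if $\omega_k$ differs on some two pure profiles that differ only at $j$. For a selection frame, it is again $R$. The next statement is known in the language of process functions. Necessity is due to Tselentis and Baumeler (2023). They conjectured sufficiency, which was proved recently (arXiv:2612.41904). Here sufficiency follows from Nash's theorem, by way of Theorem 4.2.

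**Corollary 4.1.** *The context graph of an anchored frame has siblings on cycles. Conversely, if $R$ has siblings on cycles, its selection frame is anchored.*

**Proof.** The nodes of a cycle without siblings have disjoint parent sets. For each of these nodes, choose two assignments to its parents that differ only at its predecessor on the cycle and give it different outlooks. Combining them gives two profiles that differ exactly on the cycle and have no anchor.

Conversely, the doubled frame is anchored by Theorem 4.2 and Corollary 3.1. Restrict attention to profiles in which the two agents at each node agree. □

The Ring Road is the selection frame of the graph with edges $k\to k+1$ and $k\to k+2$ modulo $n$. Its siblings are the pairs of adjacent plots. If $n$ is odd, a cycle either takes a step of length one or visits every plot, so it contains siblings. If $n$ is even, the even plots form a cycle without siblings. With Corollary 3.1, this proves the claims about pure equilibria in Example 1.1.

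### 4.3. Correlated equilibria and backward induction

**Definition 4.3.** A plain frame *admits backward induction* if it has no decisions, or if some decision has a constant outlook and fixing that decision at any of its actions leaves a frame that admits backward induction.

This allows the order of optimization to depend on the actions already chosen. Recall that a *correlated equilibrium* is a distribution over pure profiles under which each agent's action is optimal, conditional on that action being drawn.

**Theorem 4.3.** *A plain frame admits backward induction if and only if almost every utility assignment has exactly one correlated equilibrium.*

**Proof.** For almost every $u$, no agent is indifferent between two actions at any pure profile. An agent with a constant outlook then has a strictly dominant action, which she plays in every correlated equilibrium. Induction gives the forward implication.

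Suppose that the frame does not admit backward induction. Then we can fix some decisions so that at least one remains, and no remaining decision has a constant outlook. Make the fixed actions strictly dominant.

For a distribution $\mu$ with full support on the remaining profiles, let $\beta_{k,d}$ be the distribution of $X_k$ conditional on $D_k=d$. The conditionals of $\mu$ given two actions $d\ne e$ can be chosen freely, and $\omega_k$ is not constant. So $\beta_{k,d}=\beta_{k,e}$ is a nontrivial algebraic condition on $\mu$. Choose $\mu$ satisfying none of these finitely many conditions, and use the quadratic scoring rule

$$u_k(d,x)=2\beta_{k,d}(x)-\|\beta_{k,d}\|^2 .$$

Conditional on $d$ being drawn, switching to $e$ loses $\|\beta_{k,d}-\beta_{k,e}\|^2>0$. Since these inequalities are strict, for all nearby utilities every nearby distribution with the same support is a correlated equilibrium. □

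For the Ring Road no decision needs to be fixed, so this proof gives utilities with no dominated action.

**Corollary 4.2.** *For plain frames, backward induction implies generic uniqueness of the Nash equilibrium, which implies the existence of a pure Nash equilibrium for all utilities. Neither implication can be reversed.*

**Proof.** The implications follow from Theorem 4.3 and Corollary 3.1.

The doubled Ring Road with $n=3$ has six binary decisions, none with a constant outlook. By Theorem 4.2, its Nash equilibrium is generically unique.

The undoubled Ring Road with $n=3$ is anchored. Let $a_k$ be the probability that owner $k$ chooses plot $k+1$. Then $\pi_k=a_{k-1}(1-a_{k-2})$, and the map $a\mapsto\pi$ has Jacobian determinant $\prod_k(1-a_k)-\prod_ka_k$, which is not identically zero. For the full support, every $J$ therefore has $r_S(J)=c(J)\ge|J|-c(J)$. By Theorem 4.1, the Nash equilibrium is not generically unique. □

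These examples use CPDs with one distribution for a special configuration of the parents and a default distribution for all others. The shared default matters, as the next result shows.

**Proposition 4.1.** *Suppose that, in an anchored plain frame, every level set of every outlook is a product of sets of actions. Then the frame admits backward induction.*

**Proof.** Both hypotheses survive fixing a decision, so it suffices to find a constant outlook. Suppose there is none, and fix a pure profile $\sigma$. For each $k$, some action $b(k)$ of some decision $j(k)$ is excluded from the level set of $\omega_k$ through $\sigma$. Take a cycle of the map $k\mapsto j(k)$. For each $k$ on the cycle, change $\sigma_{j(k)}$ to $b(k)$. The resulting profile and $\sigma$ have no anchor. □

In particular, this applies when each $X_k$ has only decisions as parents, and has a tree-structured CPD (Boutilier et al., 1996) with distinct distributions at its leaves.

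## 5. Computation

In an anchored frame, divide and conquer can continue inside a strongly connected component (SCC). Let $f_k$ choose an optimal action for each outlook, breaking ties in a fixed way. Call $k$ *satisfied* if $\sigma_k=f_k(\omega_k(\sigma))$. The following procedure updates a pure profile $\sigma$, which is initially arbitrary.

**Algorithm 5.1.** *Solve$(K)$, for a set $K$ of contexts:*

1. *For each maximal SCC $C$ of the context graph restricted to $K$, in topological order, do steps 2 and 3.*
2. *Choose a nonempty set $W\subseteq C$.*
3. *For each assignment to $\sigma_W$ in turn, call Solve$(C\setminus W)$. Stop at the first assignment after which all of $W$ is satisfied.*

**Theorem 5.1.** *In an anchored frame, running Algorithm 5.1 on all $n$ contexts returns a $\sigma^0$-equilibrium. Suppose that contexts have at most $m$ actions, and that every strongly connected set $C$ has a nonempty subset of size at most $w$ whose removal leaves SCCs of size at most $|C|/2$. With these choices of $W$, the algorithm evaluates at most $m^w n^{1+w\log_2 m}$ outlooks.*

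**Proof.** Apply Lemma 3.1 with constant responses outside a set of contexts. It shows that, whatever the actions outside the set, exactly one assignment satisfies the set.

We show by induction on $|K|$ that Solve$(K)$ finds this assignment for $K$. When step 3 tries the restriction to $W$ of the solution for $C$, uniqueness forces the recursive call to supply the rest of that solution. So step 3 stops with all of $C$ satisfied. Later components contain no parents of $C$, so $C$ stays satisfied.

For the bound, a component of size $t$ needs $T(t)\le m^w\big(|W|+\sum_iT(t_i)\big)$ evaluations, where $t_i\le t/2$ and $\sum_it_i=t-|W|$. Induction gives $T(t)\le t\,m^{w(1+\log_2t)}$. □

Recognizing anchored frames is harder than testing acyclicity. The second part of the next result explains why Corollary 3.1 requires optimality at unreached contexts. Without that requirement, no criterion with short, efficiently checkable counterexamples exists unless the polynomial hierarchy collapses.

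**Proposition 5.1.** *Consider frames with deterministic chance variables.*

*(a) Deciding whether a plain frame is anchored is coNP-complete.*

*(b) Deciding whether a personal frame has a pure Nash equilibrium for all utilities is $\Pi_2^p$-hard, even with one binary decision per agent.*

**Proof.** In both parts, Boolean functions are computed by circuits of chance variables, so all tables have polynomial size.

(a) A pair of profiles without an anchor can be checked in polynomial time. For hardness, take a 3-CNF formula with at least two clauses, arranged in a circle. Create a node for each occurrence of a literal, with edges to all occurrences in the next clause. Give each complementary pair of occurrences a new common parent. A cycle without siblings is exactly a consistent choice of one literal per clause. By Corollary 4.1, the selection frame is anchored if and only if the formula is unsatisfiable.

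(b) Take a sentence $\forall g\,\exists y\,\varphi(g,y)$. Create parentless decisions $G_i$, $D$ and $E$, and decisions $Y_j$ and $C$ that observe only $D$. Let $Z$ equal $C$ if $\varphi(G,Y)$ holds, and $E$ otherwise. The utility for $D$ depends on $(D,Z)$, and that for $E$ on $(E,D)$. Every other utility depends only on its owner's decision and observation.

If the sentence is false, make a falsifying $g$ strictly dominant. Then $Z=E$, and we can let $D$ and $E$ play matching pennies.

If it is true, take any utilities. Let the $G_i$ play optimal actions $g$. Let $D$ play an action $d$ maximizing $\min_zu_D(d,z)$, and let the others respond optimally to $d$. After the other action $d'$, let $Y$ satisfy $\varphi(g,Y)$ and let $C$ minimize $u_D(d',\cdot)$. This is a pure Nash equilibrium. □

## 6. Related work

Dalkey (1953) and Birch (1955) studied information patterns in game trees that guarantee pure equilibria, and Gurvich (1989) characterized the two-person game forms that do so. In those settings, all players may value a common outcome arbitrarily. A frame instead specifies separately what each agent can care about. For MAIDs, Fox et al. (2023) state the sufficiency of an acyclic relevance graph under the name *sufficient information*. Milch and Koller (2008) simplify a MAID by removing ignorable observations. Both conditions use only the graph.

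The closest mathematical work concerns *process functions*, which map the outputs of several parties to their inputs with no assumed causal order. Baumeler and Wolf (2016b) characterized their consistency by unique fixed points. Baumeler and Tselentis (2021) showed that some responses give no fixed point exactly when some give several. Dourdent et al. (2025) use our anchor condition under the name *pairwise exclusivity*. For plain frames with deterministic chance variables, Corollary 3.1 restates these results. What Section 3.2 adds is the treatment of random, action-dependent consequences and of agents with several decisions. We know of no counterpart to Theorems 4.1–4.3 in that literature, although Definition 4.3 matches its notion of a causal process function.

The Ring Road with three plots is the process of Araújo, Feix, Baumeler and Wolf (see Baumeler and Wolf, 2016a). For general $n$, it corresponds to the map $\chi$ of Daemen (1995), which is invertible exactly for odd $n$. With binary actions and outlooks, the anchor condition is the characterization of unique sink orientations by Szabó and Welzl (2001), and Shmueli (2026) connects these orientations to indefinite causal order. Computing a pure equilibrium of an anchored frame is thus at least as hard as finding the sink of an orientation given by a circuit.

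## 7. Discussion and future work

For plain frames, backward induction is exactly what guarantees a generically unique correlated equilibrium. A generically unique Nash equilibrium needs less, and the existence of a pure one needs less still. Thus a cycle of strategic relevance need not create any need to randomize or to select among equilibria.

Three questions remain open. First, can the equilibrium of an anchored frame be found in polynomial time when its context graph has bounded in-degree and its outlooks are given by tables? Theorem 5.1 requires small separators. Second, which graphs are context graphs of frames with a generically unique Nash equilibrium? Siblings on cycles are necessary, and Theorem 4.2 gives sufficiency only after doubling. Third, our completeness proof lets utilities depend on the owner's whole history. Without that freedom, anchors still guarantee a pure equilibrium, but we do not have a necessary condition.
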